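# When Agreement Between Mediation Estimates Rules Out Hidden Selection Bias and Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analyses of selected samples are often defended by showing that the estimate hardly moves when selection weights are applied. The weights involve only measured covariates, so this check seems unable to say anything about selection on outcomes or unmeasured variables. We show that generically it can. Let the measured variables be finite-valued, let selection depend in any way on measured and unmeasured variables with bounded odds, and give each of three or more covariate groups its own logistic intercept. For almost all intercepts, equality of the naive and weighted mediation formulas implies that neither has selection bias. For all but a prescribed fraction of intercepts, the bias is at most a constant times a power of their difference, uniformly over the hidden structure. Both statements fail with two groups. We then compare any two choices of baseline covariates and weights in an unknown causal graph with independent errors. Suppose they differ in covariates adjacent to selection, to the exposure, and to the mediators. For generic parameters and sufficiently rich unmeasured variables, exact agreement implies that both equal the true direct, indirect, or path-specific effect, with no prior exclusion of unmeasured confounders or recanting witnesses.

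**Keywords:** Causal Inference, Mediation Analysis, Robustness Checks, Selection Bias

## 1 Introduction

A mediation analysis of a selected sample needs three kinds of assumption. Selection must be explained by measured variables, the exposure must be unconfounded, and mediators and outcomes must satisfy a cross-world independence. The observed distribution alone verifies none of them (Molenberghs et al., 2008; Robins and Richardson, 2010). Analysts commonly respond with a robustness check: they add weights or covariates and report whether the answer changes.

Khan et al. (2025) give a clear instance. They derive a selected mediation formula and apply it to socioeconomic disparities in listing for liver transplantation. The naive and selection-adjusted estimates nearly coincide, and they conclude that selection had little impact. Their identification theorem supports this conclusion if the assumed graph is right. Yet they also note that patients may drop out for reasons such as lack of transportation, which was not recorded and might confound the mediator and outcome. Does agreement tell us anything when the assumed graph may be wrong?

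We make two contributions. First, we show without using a graph that agreement between naive and weighted formulas rules out selection bias from every source, for almost all values of three or more group intercepts in a selection mechanism with bounded odds. The rest of the population may be chosen adversarially. Approximate agreement gives a uniform bound for most intercepts (Theorem 1), and the number three cannot be lowered (Theorem 2).

Second, we show that in an unknown graph with generic parameters and rich enough hidden variables, one scalar equality can certify the causal effect itself (Theorem 3). The analyst needs the temporal order and the *presence* of certain edges, in place of the usual assumptions that edges are absent. We determine exactly which mechanisms a check based on independent causes must probe (Theorem 4).

All results concern finite-valued measured variables and the large-sample values of the formulas.

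## 2 Background

### 2.1 Graphical Models and Path-Specific Effects

The measured variables $O$ are baseline covariates, a binary exposure $X$, mediators $M_1,\dots,M_{d-1}$, and an outcome $Y=M_d\in[0,1]$. Each takes finitely many values, at least two, and their joint law is positive. The binary variable $S$ indicates selection.

When we use a graph, it is a directed acyclic graph $G$ on $O$, $S$, and any number of unmeasured vertices. It has a topological order in which the covariates precede $X,M_1,\dots,M_d$, in that order. The vertex $S$ has no children and may have any parents. Unmeasured vertices may occur anywhere, including downstream of $X$.

A *model* of $G$ is a structural equation model with independent errors in which the unmeasured vertices have any finite state spaces. The *kernel* of a vertex is its conditional law given its parents. We require the kernels of $O$ and $S$ to be strictly positive.

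For $\mathbf x=(x_1,\dots,x_d)\in\{0,1\}^d$, define recursively

$$M_i^{\mathbf x}=M_i(x_i,M_1^{\mathbf x},\dots,M_{i-1}^{\mathbf x}),\qquad \mu_{\mathbf x}=E[M_d^{\mathbf x}].$$

With one mediator, $\mu_{(x',x)}=E[Y(x,M(x'))]$. An *effect* is a mean $\mu_{\mathbf x}$, or a difference or ratio of two such means, one of which has a constant vector. This covers total, natural direct, natural indirect, and edge-consistent path-specific effects on both scales. We call $M_i$ a *switching mediator* if, in the nonconstant vector, $x_j\ne x_i$ for some $j>i$.

For a covariate set $Z$ and a law $P$ of $O$, the mediation formula, or edge g-formula (Shpitser and Tchetgen Tchetgen, 2016), is

$$F_{\mathbf x}(P)=\sum_{z,m}m_d\,P(z)\prod_{i=1}^dP(m_i\mid X=x_i,m_{<i},z). \tag{1}$$

Substituting (1) for each mean in an effect gives a functional $\psi^Z(P)=f(P)/g(P)$. The pair $(f,g)$ is $(F_{\mathbf x},1)$, $(F_{\mathbf x}-F_{\mathbf x'},1)$, or $(F_{\mathbf x},F_{\mathbf x'})$.

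### 2.2 Selection Weights and Robustness Checks

Let $P$ be the population law, and suppose $T\subseteq Z$ is recorded for the whole population. Weighting selected units by $P(S=1)/P(S=1\mid T)$, as in Correa et al. (2018), produces the law

$$P^T(o)=P(t)\,P(o\mid t,S=1).$$

We call $(Z,T)$ a *specification*. Its value $\psi^Z(P^T)$ is the selected formula of Khan et al. (2025), with every earlier mediator included in each conditional. Taking $T=\emptyset$ gives the naive formula. The *selection bias* of a specification is $\psi^Z(P^T)-\psi^Z(P)$.

Comparisons of weighted and unweighted estimates go back at least to DuMouchel and Duncan (1983). Stability across specifications is usually regarded as necessary but insufficient for validity (Lu and White, 2014). Altonji et al. (2005) and Oster (2019) turn it into a bias estimate by assuming a proportionality between measured and unmeasured confounding in index or linear models. Other methods bound the effect without using agreement (Ding and VanderWeele, 2016; Smith et al., 2021; Levis and Bonvini, 2026).

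The closest result is due to Pearl and Paz (2014). They show that two baseline sets give the same adjustment formula throughout a graph exactly when both are admissible or both have the same Markov boundary for the exposure. That theorem concerns total effects without selection. Entner et al. (2013) certify adjustment from conditional independences under faithfulness. Huber et al. (2024) obtain such conditions for mediation and attrition using designated candidate instruments, and Huber et al. (2026) treat full mediation. Our results start from a single comparison of effect values, and Theorem 1 does not require faithfulness.

## 3 Certifying Mediation Effects by Agreement

### 3.1 Comparing Naive and Weighted Formulas

Let $A$ be a function of $T$ that divides the population into $K$ groups, such as categories of race and ethnicity. The weights still use all of $T$. Write the selection mechanism as

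$$\operatorname{logit}P(S=1\mid O,H)=\operatorname{logit}q_A-\log H,\qquad \Gamma^{-1}\le H\le\Gamma, \tag{2}$$

where $q=(q_1,\dots,q_K)\in(0,1)^K$. The joint law of $(O,H)$ is arbitrary. Thus $H$ may depend on the outcome, the mediators, the group, and hidden variables of any kind. Every mechanism with probabilities bounded away from zero and one has this form: take each $q_a=1/2$ and let $H$ be the odds of dropout.

We hold the law of $(O,H)$ fixed and regard

$$N(q)=\psi^Z(P^\emptyset),\qquad R(q)=\psi^Z(P^T)$$

as functions of $q$. These are the naive and reweighted values.

**Theorem 1.** *Suppose that (2) holds with $K\ge3$.*

*(a) For every law of $(O,H)$ and Lebesgue-almost every $q$, if $N(q)=R(q)$, then both equal $\psi^Z(P)$.*

*(b) Suppose $P(A=a)\ge c_0$ and $g(P(\cdot\mid A=a))\ge c_0$ for every $a$, where $c_0>0$. For each $\eta\in(0,1)$ there are $C,\gamma>0$, depending only on $\eta,\Gamma,K,d,c_0$, such that*

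$$|N(q)-\psi^Z(P)|\le C\,|N(q)-R(q)|^\gamma \tag{3}$$

*for all $q$ outside a set of measure at most $\eta$.*

All proofs are in the Appendix. The substantive assumption is that the group intercepts are not tuned to the rest of the population. If they are drawn independently of it, from a density bounded by $L$, then (3) fails with probability at most $L\eta$.

The constants do not depend on the hidden structure or on the number of values of the measured variables. Inference from faithfulness has no comparable uniformity (Robins et al., 2003). We obtain it by randomizing a few parameters and taking the worst case over the rest, in the manner of smoothed analysis (Spielman and Teng, 2004).

The proof shows that $N-R$ controls the pairwise sums of suitably rescaled partial derivatives of $N$. Three numbers are determined by their pairwise sums, whereas two are not. This obstruction is real.

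**Theorem 2.** *For $K=2$ and $\Gamma=12$, there is a law of $(O,H)$ with binary measured variables for which the naive and reweighted formulas for a mean $\mu_{\mathbf x}$ agree at every $q$, yet have nonzero selection bias whenever $q_1\ne q_2$.*

### 3.2 Comparing Two Specifications in an Unknown Graph

Theorem 1 recovers the population value of the formula, which may still be confounded. We now ask when agreement recovers the causal effect.

Fix specifications $(Z_1,T_1)$ and $(Z_2,T_2)$, not necessarily nested, with values $\psi_1$ and $\psi_2$. Covariates used by neither count as unmeasured. A covariate $I$ is *adjacent* to a vertex $V$ if there is a path

$$I\to\cdots\to V\qquad\text{or}\qquad I\leftarrow\cdots\leftarrow U\to\cdots\to V$$

whose interior vertices are all unmeasured. Equivalently, the mixed graph on the measured vertices and $S$ contains $I\to V$ or $I\leftrightarrow V$.

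**Definition 1 (Probed vertex).** The comparison *probes* $S$ if a covariate in exactly one of $T_1,T_2$ is adjacent to $S$. It probes $X$, or a mediator, if a covariate in exactly one of $Z_1,Z_2$ is adjacent to that vertex.

**Theorem 3.** *Suppose $\psi_1=\psi_2$ in every model of $G$. Then the following hold in every model of $G$.*

1. *If $S$ is probed, neither specification has selection bias.*
2. *If $S$ and $X$ are probed, their common value is the value they would have with a randomized exposure and no selection.*
3. *If $S$, $X$, and every switching mediator are probed, their common value is the true effect.*

*Moreover, for every $G$ there is an $n_0$ with the following property. If each unmeasured vertex has at least $n_0$ values, then for Lebesgue-almost every choice of kernels, the single equality $\psi_1=\psi_2$ implies equality in every model of $G$.*

The probing covariates are not assumed to be instruments, and the analyst need not know which covariate probes which vertex. Outcome-dependent selection and hidden recanting witnesses (Avin et al., 2005) are allowed in advance. In part 3, the conclusion holds for every cross-world joint law that structural equations with the given kernels can generate. Here entire kernels are generic, so binary covariates suffice and there is no conflict with Theorem 2.

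The list of vertices in part 3 is exact. For $J\subseteq\{S,X,M_1,\dots,M_{d-1}\}$, form $G^J$ by giving each $V\in J$ a new binary parent with no other neighbors. Say that $(Z,T)$ is *$J$-robust* in $G$ if adding these new covariates to both $Z$ and $T$ leaves its value unchanged in every model of $G^J$. Say that it is *valid* in $G$ if its value equals the target in every model of $G$.

**Theorem 4.** *Fix a mean $\mu_{\mathbf x}$ and a specification. Validity and $J$-robustness are equivalent for all graphs $G$ if and only if $J$ contains $S$, $X$, and every switching mediator.*

Thus the validity of a selected mediation formula, although it is a cross-world property, is equivalent to an identity between two observable quantities in the augmented graph.

## 4 Analytic Examples

Two examples show the limits of these results. In both, $Z=T$, the target is a mean, and the mediators are independent of everything else.

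**Nonconstant weights are not enough.** In the graph $T\to X\to S\leftarrow Y$, the weights typically vary. Both formulas nevertheless equal the biased quantity $E[Y\mid X=x_d,S=1]$. Here $T$ is not adjacent to $S$. In the terms of Theorem 1, the groups have no intercepts of their own once $H$ accounts for $X$ and $Y$, so $q$ lies on the diagonal, a null set.

**Nearly constant weights make the check insensitive.** Let $T$, $X$, and $Y$ be independent, with $E[Y]=\theta$. For a sufficiently small $b$, put

$$P(S=1\mid t,y)=p_t+b\,(y-\theta)/\operatorname{Var}(Y).$$

Then $N=\theta+b/E[p_T]$ and $R=\theta+b\,E[1/p_T]$. The selection weight $w$ has $\operatorname{Var}(w\mid S=1)=E[p_T]E[1/p_T]-1$. Hence

$$R-N=(N-\theta)\operatorname{Var}(w\mid S=1). \tag{4}$$

This is a form of bias amplification (Ding et al., 2017). The discrepancy detects the bias, but may be much smaller than it.

## 5 Case Study: Liver Transplant Listing

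Khan et al. (2025) report that weighting moves the indirect risk ratio from 1.11 to 1.10 and leaves the direct risk ratio at 1.26. Their weights include three categories of race and ethnicity. With age and neighborhood deprivation recorded on finite scales, their comparison has the form covered by Theorem 1. Under generic intercepts, it therefore bears on dropout caused by unrecorded hardships.

The reported agreement is not itself a certificate, since the estimates have sampling error and (4) shows how much precision may be needed. In their Table 1, the three groups complete evaluation at rates $280/375$, $81/122$, and $58/96$. Weights based on these groups alone have variance $0.0067$. With those weights, the second example turns a bias of $0.10$ in a listing probability into a discrepancy of about $0.0007$.

Their comparison keeps $Z$ fixed, so it probes neither insurance status nor psychosocial review. Theorem 3 indicates how to address their remaining concern, that transportation and health literacy are hidden recanting witnesses. One would also vary covariates adjacent to insurance and to the review. The identity of the reviewing social worker is a candidate for the latter, provided that assignment does not depend on insurance or later variables. No exclusion restriction for that covariate has to be assumed beforehand.

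## 6 Conclusion

Under the stated genericity and probing conditions, agreement between specifications rules out biases that neither specification models. For selection, three untuned intercepts are enough, two are not, and the conclusion is stable under approximate agreement. For confounding and cross-world dependence, exact agreement suffices when the exposure and switching mediators are probed as well.

We have not optimized the constants in (3), and they are not intended for numerical use. We also have no uniform approximate version of Theorem 3. Sharp constants and such an extension would be the next steps toward calibrated robustness checks in finite samples.

## A Appendix

### A.1 Lemmas

The first lemma is a known propagation-of-smallness principle (see Vessella, 1999). We derive the form we need from the inequality of Brudnyi and Ganzburg (1973): if $V\subset\mathbb R^K$ is a convex body, $E\subseteq V$ has positive measure, and $p$ is a real polynomial of degree at most $n$, then

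$$\sup_V|p|\le(4K|V|/|E|)^n\sup_E|p|.$$

**Lemma 1.** *Let $Q\subseteq[0,1]^K$ be a cube and $\rho,\eta>0$. There are $C,\theta>0$ such that the following holds. If $u$ is holomorphic with $|u|\le1$ within sup-norm distance $\rho$ of $Q$ in $\mathbb C^K$, and is real at real points, then for every measurable $E\subseteq Q$ with $|E|\ge\eta$,*

$$\|u\|_{C^2(Q)}\le C\big(\sup_E|u|\big)^\theta.$$

**Proof.** Put $\varepsilon=\sup_E|u|$ and $L=4K3^K/\eta$. Cut $Q$ into congruent cubes of side $r\le\rho/(4L)$. In one of them, $E$ has relative measure at least $\eta$. Let $V$ be the concentric cube of side $3r$.

By Cauchy's estimate on complex lines through the center, the Taylor polynomial of degree $n$ approximates $u$ on $V$ within $(2r/\rho)^n$. The polynomial inequality gives

$$\sup_V|u|\le L^n\varepsilon+2\cdot2^{-n}.$$

Taking $n=\lfloor\log(1/\varepsilon)/\log(2L)\rfloor$ bounds this by $6\varepsilon^{\log2/\log(2L)}$. If $\varepsilon=0$, let $n\to\infty$.

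The cube $V$ contains all neighboring small cubes. Repeat the argument with each of these in place of $E$. After boundedly many steps, $|u|\le\varepsilon'=C\varepsilon^{\theta'}$ on the real $r$-neighborhood of $Q$. Derivatives of $u$ up to order three are bounded there by Cauchy's estimate. Difference quotients with step proportional to $(\varepsilon')^{1/3}$ then bound the first and second derivatives on $Q$ by $C(\varepsilon')^{1/3}$. ∎

The second lemma turns agreement into invariance under a change of mechanism. We call a binary vertex a *coin* if it is uniform and ignores its parents.

**Lemma 2.** *Let $V$ be probed, and consider one of the following cases.*

1. *$V=S$, and $\mathcal C$ is the class of all models of $G$.*
2. *$V=X$, and $\mathcal C$ is the class in which $S$ is a coin.*
3. *$V=M_i$ with $i<d$, the effect is a mean $\mu_{\mathbf x}$, and $\mathcal C$ is the class in which $S$ and $X$ are coins.*

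*Suppose $\psi_1=\psi_2$ throughout $\mathcal C$. In any model in $\mathcal C$, replacing the kernel of $V$ by another positive kernel leaves this common value unchanged. In case 3 we require that some parent of $M_i$ is $X$ or carries a copy of $X$, and that the two kernels coincide when $X=x_i$.*

**Proof.** Let $I$ be the probing covariate. By symmetry, assume $I\in T_1\setminus T_2$ in case 1 and $I\in Z_1\setminus Z_2$ otherwise. Split its values into nonempty sets $\mathcal I_0$ and $\mathcal I_1$.

*A signal about $I$.* We make a signal $\xi$ available to $V$ such that $\xi=j$ implies $I\in\mathcal I_j$, for $j=0,1$.

If the path from $I$ to $V$ is directed, put $\xi=1\{I\in\mathcal I_1\}$ and copy it along the path as an extra coordinate of each unmeasured vertex.

Otherwise, let the unmeasured source of the path draw an independent $\xi$, equal to $0$, $1$, or $*$ with probabilities $\epsilon$, $\epsilon$, and $1-2\epsilon$. Copy it down both sides of the path. When $\xi=j\ne*$, draw $I$ uniformly from $\mathcal I_j$. When $\xi=*$, keep the original mechanism of $I$. The law of $(O,S)$ stays positive, so $\psi_1=\psi_2$ extends to this construction by continuity. It suffices to prove invariance here and then let $\epsilon\to0$.

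Let $k$ range over positive kernels for $V$, which may now read $\xi$. In case 3, keep the rows with $X=x_i$ fixed. Write $\psi_l=f_l/g_l$ for $l=1,2$. Splitting the first specification according to whether $I\in\mathcal I_0$ or $I\in\mathcal I_1$ gives

$$f_1=u_0(k)+u_1(k),\qquad g_1=v_0(k)+v_1(k).$$

When $g_1=1$, we take $v_j=P(I\in\mathcal I_j)$.

*A limit in the kernel.* Choose a nowhere-zero function $h$ on the values of $V$ with sum zero. For $j\in\{0,1\}$, set

$$k_s^j=k+s\,h\,1\{\xi=j\},$$

multiplying the added term by $1\{X\ne x_i\}$ in case 3. This is a positive kernel for small $|s|$. Hence $f_1g_2=f_2g_1$ holds along this line as an identity of rational functions of $s$, and we may let $s\to\infty$.

Every factor in either formula that depends on the free rows of $k$ is a probability conditional on an event that fixes $V$ at some value $v$. It therefore has the form

$$\frac{a+s\,h(v)\,a'}{b+s\,h(v)\,b'}.$$

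Here $a'$ and $b'$ are the masses of the corresponding events intersected with $\{\xi=j\}$, computed with the kernel of $V$ omitted. They do not depend on $k$. If the conditioning event forces $I\notin\mathcal I_j$, then $a'=b'=0$. Otherwise $b'>0$, because the other measured kernels are positive, and the factor tends to $a'/b'$.

It follows that $u_{1-j}$ and $v_{1-j}$ do not change with $s$, while $u_j$ and $v_j$ tend to limits $u_j^\infty$ and $v_j^\infty$ that do not depend on $k$.

The limits of $f_2$ and $g_2$ do not depend on $k$ either. This is immediate if $I\notin Z_2$. The remaining possibility is $I\in Z_2\setminus T_2$ in case 1. Then terms with $I\notin\mathcal I_j$ disappear, because their factor $P(z\mid t,S=1)$ tends to zero. Both $v_j^\infty$ and the limit of $g_2$ are positive, since $Y$ has a positive kernel and takes a positive value.

There are thus constants $r_0,r_1$ such that, for every $k$,

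$$u_0^\infty+u_1(k)=r_0\{v_0^\infty+v_1(k)\},\qquad u_0(k)+u_1^\infty=r_1\{v_0(k)+v_1^\infty\}. \tag{5}$$

Insert $k_s^1$ in the first identity and $k_s^0$ in the second, and again let $s\to\infty$. This gives

$$r_0=r_1=\frac{u_0^\infty+u_1^\infty}{v_0^\infty+v_1^\infty}.$$

Adding the identities in (5) now yields $f_1=r_0g_1$ for every $k$. ∎

### A.2 Proof of Theorem 1

We prove (b). Constants depend only on $\eta,\Gamma,K,d,c_0$ and may change from line to line.

*Step 1: additive representations.* Put $\lambda(s,H)=1/\{s+(1-s)H\}$, so that the selection probability is $q_A\lambda(q_A,H)$. For $s\in[0,1]$, let $P_a^s$ be the law of $O$ in group $a$, tilted by $\lambda(s,H)$ and normalized. Let $\widetilde P_a^s$ be the same law with its $T$-marginal reset to $P(t\mid A=a)$. Put $e_a(s)=E[1\{A=a\}\lambda(s,H)]$.

Both $f$ and $g$ are averages over $Z$ of functions of the conditional law given $Z$, and $A$ is a function of $T\subseteq Z$. Therefore $N=B^f/B^g$ and $R=W^f/W^g$, where for $\phi\in\{f,g\}$,

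$$B^\phi(q)=\sum_aq_a\,e_a(q_a)\,\phi(P_a^{q_a}),\qquad W^\phi(q)=\sum_aP(A=a)\,\phi(\widetilde P_a^{q_a}). \tag{6}$$

Each of these four functions is a sum of functions of one coordinate. At $q=(1,\dots,1)$ everyone is selected, so $N(1,\dots,1)=\psi^Z(P)$. The use of this boundary point is related to identification at infinity (Chamberlain, 1986), although we require no data near it.

*Step 2: uniform analyticity.* For $s_0\in[0,1]$ we have $\Gamma^{-1}\le\lambda(s_0,H)\le\Gamma$. For complex $s$ with $|s-s_0|\le1/(4\Gamma^2)$,

$$\left|\frac{\lambda(s,H)}{\lambda(s_0,H)}-1\right|=\left|\frac1{1+(s-s_0)(1-H)\lambda(s_0,H)}-1\right|\le\frac13.$$

Passing from $s_0$ to $s$ therefore multiplies the tilted mass of each event by a number within $1/3$ of one. It multiplies each conditional probability by a number of modulus at most two.

Formula (1) has nonnegative terms, each containing $d+1$ such probabilities, and its value is at most one. Hence the functions in (6), and their one-variable factors, are holomorphic and uniformly bounded on a fixed complex neighborhood of the unit cube.

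For real $s$, tilting multiplies each population conditional probability by at least $\Gamma^{-2}$. The assumptions involving $c_0$ then give

$$W^g\ge c,\qquad B^g=\sum_aq_ab_a(q_a),\qquad c\le b_a\le C,\quad |b_a'|\le C.$$

Put $\ell=\log(B^g/W^g)$. On $Q_0=[\delta,2\delta]^K$, for small $\delta$,

$$\partial_a\ell\ge\frac{c-2C\delta}{2CK\delta}-C.$$

Fix $\delta\le\eta/(2K)$ small enough that the right side is at least one, and put $Q=[\delta,1]^K$. Both denominators are bounded away from zero on $Q$, and hence on a smaller fixed complex neighborhood of it. So $N$, $R$, $D=N-R$, and their first derivatives are holomorphic and uniformly bounded on such a neighborhood. Also $1\le\partial_a\ell\le C$ on $Q_0$.

*Step 3: the discrepancy controls the gradient.* For $a\ne b$, the mixed derivatives of the functions in (6) vanish. Differentiating $B^f=NB^g$ gives

$$\partial_a\partial_bN+\partial_aN\,\partial_b\log B^g+\partial_bN\,\partial_a\log B^g=0.$$

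The same identity holds with $R$ and $W^g$. Subtracting the two, we obtain

$$\partial_aN\,\partial_b\ell+\partial_bN\,\partial_a\ell=-\partial_a\partial_bD-\partial_aD\,\partial_b\log W^g-\partial_bD\,\partial_a\log W^g. \tag{7}$$

On $Q_0$, put $n_a=\partial_aN/\partial_a\ell$. By (7), $|n_a+n_b|\le C\|D\|_{C^2(Q)}$ whenever $a\ne b$. Since $K\ge3$, we can choose $b,b'$ distinct from each other and from $a$, and write

$$2n_a=(n_a+n_b)+(n_a+n_{b'})-(n_b+n_{b'}).$$

Consequently,

$$\sup_{Q_0}|\nabla N|\le C\|D\|_{C^2(Q)}. \tag{8}$$

*Step 4: conclusion.* Choose a quantile $\varepsilon\ge0$ of $|D|$ such that

$$|\{q\in Q:|D(q)|<\varepsilon\}|\le\eta/2\le|\{q\in Q:|D(q)|\le\varepsilon\}|.$$

After rescaling, Lemma 1 gives $\|D\|_{C^2(Q)}\le C\varepsilon^\theta$. Combine this with (8), and apply Lemma 1 to each $\partial_aN$ with $E=Q_0$. We get $\sup_Q|\nabla N|\le C\varepsilon^\gamma$ for some $\gamma>0$. Integrating from $(1,\dots,1)$ yields

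$$|N(q)-\psi^Z(P)|\le C\varepsilon^\gamma\qquad(q\in Q).$$

The complement of $Q$ in the unit cube has measure at most $K\delta\le\eta/2$. Outside a further set of measure at most $\eta/2$, we have $\varepsilon\le|D(q)|$. This proves (b).

For (a), positivity supplies some $c_0>0$ for any fixed population. By (b), the set on which $N=R\ne\psi^Z(P)$ has measure at most $\eta$ for every $\eta>0$. ∎

### A.3 Proof of Theorem 2

Let $H$ have the Marchenko–Pastur law with ratio $1/2$ (Marchenko and Pastur, 1967). It has mean one and support $[(1-2^{-1/2})^2,(1+2^{-1/2})^2]\subset(1/12,3)$. For $v\ge0$, put $\Lambda=(1+vH)^{-1}$ and $p=p(v)=E[\Lambda]$. The quadratic equation for the Stieltjes transform of this law reads

$$1-p=v\,p(1+p)/2. \tag{9}$$

Since $1-\Lambda=vH\Lambda$, equation (9) gives $p+p^2=2E[H\Lambda]$. Using $E[H]=1$, we find

$$p(1-p)=2E[(1-H)\Lambda]=2vE[H(H-1)\Lambda]. \tag{10}$$

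Multiplying (9) by $p$ and comparing with (10) gives $p^2+p^3=4E[H(H-1)\Lambda]$. Thus every polynomial in $p$ of degree at most three with no constant term equals $E[e(H)\Lambda]$, for a polynomial $e$ that does not depend on $v$.

Take $Z=T=(\sigma,\tau)\in\{-1,1\}^2$, with groups defined by $\sigma$. Let $\sigma$ be a fair sign independent of $(H,\tau)$, and let

$$P(\tau\mid H)=\tfrac12\{1+\tau(1-H)/2\}.$$

Then $\tau$ is also a fair sign. Write $p_\sigma=p((1-q_\sigma)/q_\sigma)$. By (10), the selection rate in stratum $(\sigma,\tau)$ is $p_\sigma+\tau p_\sigma(1-p_\sigma)/4$. Choose polynomials $e_\tau$ such that

$$E[e_\tau(H)\Lambda]=\{p+\tau p(1-p)/4\}(2p-1+4\tau). \tag{11}$$

Let $X$ and the mediators be independent coins. For a sufficiently small $\epsilon>0$, define a binary outcome by

$$P(Y=1\mid\sigma,\tau,H)=\frac12+\frac{\epsilon\,\sigma\,e_\tau(H)}{1+\tau(1-H)/2}.$$

The population mean is $1/2$, by symmetry in $\sigma$. By (11), the selected mean in stratum $(\sigma,\tau)$ is $1/2+\epsilon\sigma(2p_\sigma-1+4\tau)$. Averaging equally over the four strata gives $R=1/2+\epsilon(p_+-p_-)$.

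The average of (11) over $\tau$ is $p^2$, and the average selection rate over $\tau$ is $p$. Hence

$$N=\frac12+\epsilon\,\frac{p_+^2-p_-^2}{p_++p_-}=R.$$

Since $p(v)$ is strictly decreasing, the common bias $\epsilon(p_+-p_-)$ is nonzero whenever the two intercepts differ. ∎

### A.4 Proof of Theorem 3

Fix a model of $G$. If $S$ is probed, Lemma 2 allows us to replace it by a coin without changing either value. This leaves the law of $O$ unchanged and makes $P^{T_1}=P^{T_2}=P$, which proves part 1. If $X$ is also probed, we may then replace $X$ by a coin. This proves part 2. Neither replacement changes any $\mu_{\mathbf x}$.

For part 3, consider models in which $S$ and $X$ are coins. For a constant vector $(x,\dots,x)$, the chain rule shows that both specifications return $E[Y\mid X=x]=E[Y(x)]>0$. Agreement of the effects therefore implies agreement of the formulas for the remaining mean $\mu_{\mathbf x}$, throughout this class. It is enough to show that this last formula is correct.

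We enlarge the unmeasured variables so that they carry both exposure worlds, adapting the twin network of Balke and Pearl (1994). For a vertex $V$ other than $X$ and $S$, let $V^x$ be its value when $X$ is set to $x$ and all other measured variables preceding $V$ are held at their actual values. Replace each unmeasured $U$ by the pair $(U^0,U^1)$. This pair can be computed from the error of $U$, its measured parents, and the pairs at its unmeasured parents. Also pass a copy of $X$ along every directed path from $X$ through unmeasured vertices.

Each measured $V\ne X$ can now compute $V^0$ and $V^1$ from its own error and its parents. If it receives $X$ or a copy of $X$, let it output $V^X$. Otherwise $V^0=V^1$, and we let it output $V^0$. This is a model of $G$ with the same law of $O$. Its measured kernels remain positive, since each row is a row of an original kernel.

For $i=1,\dots,d$ in turn, change the output of $M_i$ to $M_i^{x_i}$. If $M_i$ receives neither $X$ nor a copy, nothing changes. Otherwise only the rows with $X\ne x_i$ change. If $M_i$ is a switching mediator, Lemma 2 shows that the formula keeps its value. If it is not, including when $i=d$, formula (1) does not use those rows.

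In the final model, induction on $i$ shows that $M_i$ equals the counterfactual $M_i^{\mathbf x}$ of the original model. The covariates and these variables are jointly independent of $X$. The conditioning on $X$ in (1) can therefore be dropped, and the chain rule gives $F_{\mathbf x}=E[M_d^{\mathbf x}]=\mu_{\mathbf x}$. This proves part 3.

For the last assertion, there is nothing to prove if agreement holds in every model. Otherwise choose a model in which it fails, and let $n_0$ bound the sizes of its unmeasured state spaces. For any state spaces of size at least $n_0$, add unused values and perturb the kernels slightly to make them all positive. Disagreement persists by continuity. Thus $\psi_1-\psi_2$ is a nonzero rational function of the kernel entries, and its zero set has measure zero, as in Meek's (1995) argument for faithfulness. ∎

### A.5 Proof of Theorem 4

Validity implies $J$-robustness for every $J$. Indeed, absorbing each new parent into the error of its child turns a model of $G^J$ into a model of $G$, so the original specification is correct. Conditioning on the new parents also gives a model of $G$. The enlarged specification averages the correct conditional means over the population law of these parents, so it is correct too.

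If $J$ contains the stated vertices, Theorem 3 applied to $G^J$ shows that $J$-robustness implies validity.

Otherwise we exhibit a graph in which the specification is $J$-robust but invalid. All vertices not mentioned are isolated.

If $S\notin J$, take $Y\to S$. Both formulas in $G^J$ equal $E[Y\mid S=1]$, which need not equal $\mu_{\mathbf x}=E[Y]$.

If $X\notin J$, take $X\leftarrow U\to Y$. Both formulas equal $E[Y\mid X=x_d]$, which again need not equal $E[Y]$.

Finally, suppose $M_i\notin J$ and $x_j\ne x_i$ for some $j>i$. Take $X\to M_i\leftarrow U\to M_j$, and add $M_j\to Y$ if $j<d$. Any new parent of $M_j$ is independent of $(X,M_i)$ and averages out, so both formulas equal

$$\sum_{m_i,m_j}P(m_i\mid X=x_i)\,P(m_j\mid X=x_j,m_i)\,E[Y\mid m_j].$$

Let $U$ be a fair bit. Label two values of each variable as 0 and 1, and let $y_0\ne y_1$ be the corresponding values of $Y$. Let $M_j$ nearly copy $U$, and let $Y$ nearly copy $M_j$ if $j<d$. Let $M_i$ be nearly always 1 when $X=x_i$, and nearly copy $U$ otherwise. As the noise vanishes, the formula tends to $y_1$, while $\mu_{\mathbf x}$ tends to $(y_0+y_1)/2$. ∎

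## References

Altonji, J., Elder, T., and Taber, C. (2005). Selection on observed and unobserved variables: assessing the effectiveness of Catholic schools. *Journal of Political Economy*, 113.

Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. *IJCAI*.

Balke, A. and Pearl, J. (1994). Probabilistic evaluation of counterfactual queries. *AAAI*.

Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32.

Correa, J., Tian, J., and Bareinboim, E. (2018). Generalized adjustment under confounding and selection biases. *AAAI*.

Ding, P. and VanderWeele, T. (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika*, 103.

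Ding, P., VanderWeele, T., and Robins, J. (2017). Instrumental variables as bias amplifiers with general outcome and confounding. *Biometrika*, 104.

DuMouchel, W. and Duncan, G. (1983). Using sample survey weights in multiple regression analyses of stratified samples. *Journal of the American Statistical Association*, 78.

Entner, D., Hoyer, P., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.

Huber, M., Kloiber, K., and Lafférs, L. (2024). Testing identification in mediation and dynamic treatment models. arXiv preprint.

Huber, M., Kloiber, K., and Lafférs, L. (2026). Testing full mediation of treatment effects and the identifiability of causal mechanisms. arXiv:2603.04109.

Khan, Z., Sequeira, L., Strauss, A., Jain, V., Dixon, J., Moughames, E., Vong, T., and Malinsky, D. (2025). Mediation analysis in the presence of sample selection bias with an application to disparities in liver transplantation listing. arXiv:2509.01969.

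Levis, A. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Lu, X. and White, H. (2014). Robustness checks and robustness tests in applied economics. *Journal of Econometrics*, 178.

Marchenko, V. and Pastur, L. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Molenberghs, G., Beunckens, C., Sotto, C., and Kenward, M. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *Journal of the Royal Statistical Society B*, 70.

Oster, E. (2019). Unobservable selection and coefficient stability: theory and evidence. *Journal of Business & Economic Statistics*, 37.

Pearl, J. and Paz, A. (2014). Confounding equivalence in causal inference. *Journal of Causal Inference*, 2.

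Robins, J. and Richardson, T. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Robins, J., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*, 90.

Shpitser, I. and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 44.

Smith, L., Mathur, M., and VanderWeele, T. (2021). Multiple-bias sensitivity analysis using bounds. *Epidemiology*, 32.

Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM*, 51.

Vessella, S. (1999). A continuous dependence result in the analytic continuation problem. *Forum Mathematicum*, 11.
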